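\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lmax}{\bar\lambda}
\newcommand{\lmin}{\underline\lambda}
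\newcommand{\tO}{\widetilde O}

\title{\bfseries The Value of Stored Vectors in Smoothing Methods\\ for Nonconvex Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the complexity of minimizing a maximum of smooth nonconvex functions by exponential smoothing depends on the number \(M\) of vectors that the method stores.
Gradients may carry errors of size \(\eps^A\), where \(A\) is an arbitrarily large constant.
The optimal number of evaluations for a deterministic method to reach an \(\eps\)-stationary point is then \(\widetilde\Theta(\eps^{-3}M^{-1/2}+\eps^{-8/3})\).
It is attained by an accelerated method with a limited-memory secant metric.
For bounded \(M\), the lower bound \(\widetilde\Omega(\eps^{-3})\) extends to every smoothing whose weights increase with the component values, to every continuation schedule, and to randomized methods.
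Thus no choice of coefficients lets a nonlinear or three-term conjugate-gradient recurrence beat the accelerated smoothing rate, whereas \(M\) vectors gain a factor \(\sqrt M\).
For affine components the corresponding complexity is \(\widetilde\Theta(\eps^{-1}M^{-1/2}+\eps^{-2/3})\).
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}
\min_{x\in\R^n} f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x),
\label{eq:minimax}
\end{equation}
with smooth, possibly nonconvex components and with both \(m\) and \(n\) large.

A common approach replaces the maximum by an exponential \cite{Xu,Nesterov} or hyperbolic \cite{Bagirov} approximation with parameter \(\tau\) and applies a method that keeps few vectors, such as nonlinear conjugate gradients (NCG) \cite{Pang} or L-BFGS \cite{ZhaoLBFGS}.
The approximation has curvature of order \(\tau^{-1}\).
Zhao \cite{Zhao} asked how to exploit this curvature without a dense matrix and proposed a three-term NCG method preconditioned by a majorization metric.
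Its Armijo steps are bounded below uniformly in \(\tau\), but its iteration bound is \(O(\tau^{-1}\eps^{-2})\).
This leaves open what a method with little storage can achieve at best.

Accelerated methods reach an \(\eps\)-stationary point of \eqref{eq:minimax} in \(\tO(\eps^{-3})\) evaluations \cite{DP,TJNO}.
That exponent is optimal for general nonconvex--concave problems \cite{PZL,WGY}, but a maximum of polynomially many functions has more structure.
For matrix games, Karmarkar, O'Carroll and Sidford \cite{KOS} lowered the classical \(\tO(\eps^{-1})\) matrix-vector products to \(\tO(\eps^{-2/3})\), which is nearly optimal \cite{KS,WuFang}.
This suggests the exponent \(8/3\) for \eqref{eq:minimax}.
Their method stores a growing low-rank model of the matrix, and they leave questions of memory open.

Known lower bounds that involve memory are of other kinds.
Those in \cite{MSSV,MNS} count bits, concern general Lipschitz convex functions, and depend on the dimension.
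Those in \cite{AS,KDG} restrict how the coefficients of the method are chosen.
Closest to our argument is numerical linear algebra.
Greenbaum \cite{Greenbaum} showed that slightly perturbed CG behaves like exact CG on a larger matrix with clustered eigenvalues.
Musco, Musco and Sidford \cite{MMS} showed that polylogarithmically many clusters can force a polynomial degree that is a power of the condition number.

Our lower bound extends Greenbaum's picture from CG to every method that stores \(M\) vectors.
Tiny errors make a matrix of order \(\tO(M)\) behave, for such a method, like one with an arbitrarily long Krylov sequence.
Maxima of affine functions can be very stiff in so few dimensions, and we chain these stiff blocks in the manner of \cite{CDHS,LTZJ}.
Our upper bound borrows dyadic anchors and update-on-failure from \cite{KOS}, acceleration over small balls from \cite{Ball,MS}, and determinant potentials from \cite{ByrdNocedal,Sra}.
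None of these ingredients is claimed as new.

With \(L,G,\Delta\) as in Assumption~\ref{ass:main}, the results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item
Consider exponential smoothing with a fixed parameter, polynomially many components, and gradient errors of sufficiently small inverse-polynomial size.
For every \(M\) above an absolute constant, the optimal complexity of deterministic \(M\)-vector methods is
\begin{equation}
\boxed{\ \widetilde\Theta\left(\frac{L\Delta}{\eps^2}\left[\frac{G}{\eps\sqrt M}+\Bigl(\frac G\eps\Bigr)^{2/3}\right]\right).\ }
\label{eq:main}
\end{equation}
This is Theorem~\ref{thm:upper} together with Theorem~\ref{thm:lower}(b).
\item
For bounded or polylogarithmic \(M\), a single problem with polylogarithmic \(\log m\) forces \(\widetilde\Omega(LG\Delta\eps^{-3})\) evaluations for all monotone smoothings, including the hyperbolic one.
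The method may be randomized and may know the problem (Theorem~\ref{thm:lower}(a)).
\item
The same tradeoff, without the factor \(L\Delta/\eps^2\), holds for minimizing a maximum of affine functions (Theorem~\ref{thm:affine}).
\end{enumerate}

Section~\ref{sec:model} defines the model.
Sections~\ref{sec:curv}--\ref{sec:alg} prove the upper bound, and Sections~\ref{sec:cluster}--\ref{sec:lower} prove the lower bounds.
Section~\ref{sec:further} discusses their scope and treats affine components.

\section{Smoothing oracles and \texorpdfstring{\(M\)}{M}-vector methods}
\label{sec:model}

Norms are Euclidean or spectral, \(\norm{\cdot}_F\) is the Frobenius norm, and \(\norm s_P^2=s^TPs\).
The letters \(c,C\) denote positive absolute constants.
A tilde hides powers of logarithms of \(m\) and of the accuracy parameters.

\begin{assumption}[Components]
\label{ass:main}
We have \(m\ge2\), each \(\nabla f_i\) is \(L\)-Lipschitz, \(f(0)-\inf f\le\Delta\), and
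\[
\norm{\nabla f_i(x)-\nabla f_j(x)}\le G\qquad\text{for all }x,i,j.
\]
\end{assumption}

The function \(f+L\norm{\cdot-x}^2\) is \(L\)-strongly convex; let \(\hat x\) be its minimizer.
The point \(x\) is \emph{\(\eps\)-stationary} if \(2L\norm{x-\hat x}\le\eps\).
This is the usual Moreau-envelope criterion, and \(2L(x-\hat x)\) belongs to the Clarke subdifferential \(\partial_Cf(\hat x)\).
We write
\[
\kappa=G/\eps,\qquad \cN=L\Delta/\eps^2,
\]
and assume \(\kappa\ge2\) and \(\cN\ge1\).

The exponential smoothing and its weights are
\[
\Phi_\tau(x)=\tau\log\sum_{i=1}^me^{f_i(x)/\tau},\qquad
p_i(x)=e^{(f_i(x)-\Phi_\tau(x))/\tau}.
\]
They satisfy \(f\le\Phi_\tau\le f+\tau\log m\) and \(\nabla\Phi_\tau=\sum_ip_i\nabla f_i\).
We use two oracles, both with precision \(\eta>0\).
\begin{itemize}
\item
The \emph{exponential oracle} has a fixed \(\tau\).
At \(x\) it returns \(\Phi_\tau(x)\) and a vector \(g\) with \(\norm{g-\nabla\Phi_\tau(x)}\le\eta G\).
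\item
The \emph{monotone oracle} reveals all values \(f_i(x)\).
The method then chooses any probability vector \(p\) such that \(f_i(x)\le f_j(x)\) implies \(p_i\le p_j\), and receives \(g\) with \(\norm{g-\sum_ip_i\nabla f_i(x)}\le\eta G\).
\end{itemize}

\begin{definition}[\(M\)-vector method]
\label{def:method}
The method maintains subspaces \(V_t\) of dimension at most \(M\), starting with \(V_0=\{0\}\).
It calls the oracle at a point of \(V_t\), receives \(g_t\), and selects
\[
V_{t+1}\subseteq V_t+\R g_t.
\]
Its output lies in the last subspace.
All choices may depend on the entire history, and the method must succeed for all admissible oracle errors.
\end{definition}

\begin{remark}
Scalar storage and scalar work are free.
With \(M=O(1)\), the definition covers NCG, three-term NCG with secant or finite-difference responses, momentum methods, and finite-difference Newton--CG, with any line search.
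It covers L-BFGS with \(j\) pairs and a scalar initial matrix when \(M=2j+O(1)\).
The monotone oracle allows \(\tau\) to change at every call.
It also supplies, after normalization, the \(x\)-gradient of the hyperbolic model \(t+\sum_i\phi_\tau(f_i(x)-t)\) of \cite{Bagirov,Zhao}, because \(\phi_\tau'\) is positive and increasing.
\end{remark}

\section{Curvature of the smoothing model}
\label{sec:curv}

Fix \(\tau>0\) and a center \(x_c\), and set
\[
h(x)=\Phi_\tau(x)+L\norm{x-x_c}^2,\qquad
D(x',x)=h(x')-h(x)-\nabla h(x)^T(x'-x),
\]
\[
\lmax=4L+G^2/\tau,\qquad K=\lmax/L,\qquad r=\sqrt{\tau/\lmax}.
\]
Let \(Z(x)\) be the \(m^2\times n\) matrix whose row \((i,j)\) is
\(\sqrt{p_i(x)p_j(x)/(2\tau)}\,(\nabla f_i(x)-\nabla f_j(x))^T\).
Then \(\norm{Z(x)}_F^2\le\lmax/2\).
Almost everywhere \(\nabla^2h=Z^TZ+\sum_ip_i\nabla^2f_i+2LI\), so
\begin{equation}
LI+Z^TZ\preceq\nabla^2h\preceq3LI+Z^TZ\preceq\lmax I.
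\label{eq:hess}
\end{equation}

\begin{lemma}[Global variation of the curvature]
\label{lem:var}
For all \(x,x'\),
\[
\boxed{\ \norm{Z(x)-Z(x')}_F^2\le\frac{2\lmax}{\tau}\,D(x',x).\ }
\]
\end{lemma}

\begin{proof}
Let \(\mathrm{KL}=\sum_ip_i(x)\log(p_i(x)/p_i(x'))\).
The definition of the weights gives
\(\Phi_\tau(x')-\Phi_\tau(x)=\sum_ip_i(x)(f_i(x')-f_i(x))+\tau\,\mathrm{KL}\).
Hence \(D(x',x)\ge\tau\,\mathrm{KL}+\frac L2\norm{x-x'}^2\).
Relative entropy dominates squared Hellinger distance, and for the product weights this reads
\[
\sum_{i,j}\Bigl(\sqrt{p_i(x)p_j(x)}-\sqrt{p_i(x')p_j(x')}\Bigr)^2\le2\,\mathrm{KL}.
\]
Changing first the weights and then the gradients, we obtain
\(\norm{Z(x)-Z(x')}_F^2\le\tau^{-1}(2G^2\,\mathrm{KL}+4L^2\norm{x-x'}^2)\), which proves the claim.
\end{proof}

\begin{lemma}[Local stability]
\label{lem:local}
Let \(\lambda\ge L\) and \(A=\lambda I+Z(x)^TZ(x)\).
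If \(x'\) and \(x'+s\) lie within distance \(6r\) of \(x\), then
\(\nabla h(x'+s)-\nabla h(x')+\lambda s=\bar As\)
for a symmetric \(\bar A\succeq\lambda I\) with \(C^{-1}A\preceq\bar A\preceq CA\).
\end{lemma}

\begin{proof}
We have \(1/p_i=\sum_je^{(f_j-f_i)/\tau}\) and \(r\le\tau/G\).
So if \(\norm{x''-x}\le6r\), the weights at \(x\) and \(x''\) agree within a factor \(e^6\).
Therefore \(\norm{Z(x'')v}\le e^6\norm{Z(x)v}+6\sqrt L\norm v\) for all \(v\), and likewise with the two points exchanged.
Let \(\bar A-\lambda I\) be the mean of \(\nabla^2h\) on the segment and apply \eqref{eq:hess}.
If \(h\notin C^2\), take a limit of such means for mollifications of \(h\).
\end{proof}

\section{A limited-memory secant metric}
\label{sec:metric}

Fix a power of two \(k\in[1,K]\), which will control the storage.
Put \(\lmin=\lmax/k\) and \(\theta=\sqrt{k/K}\).
Let \(q\) be the least positive integer with \(\theta2^q\ge8(q+2)\), so that \(2^q=O(\sqrt{K/k}\log K)\).
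Define
\[
\zeta=2^{-q-3}Lr,\qquad \omega=C_1(q+3)^2,\qquad \beta=\frac1{7\omega},\qquad s_0=K^{-C_2}r,
\]
\[
\bar K=1+(q+3)^2K,\qquad n_\lambda=\bigl\lceil20(q+2)(\lmax/\lambda)\log\bar K\bigr\rceil,
\]
where first \(C_1\) and then \(C_2\) are chosen large.
In this section and the next we use the exponential oracle with \(\eta\le K^{-C_2-2}\).
Since \(G\le KLr\), gradient errors are at most \(Ls_0/4\).

Given \(u\in\R^n\), let \(x_\lambda\) minimize \(h_\lambda(x)=h(x)+\frac\lambda2\norm{x-u}^2\), and let \(\cB\) be the closed ball of radius \(3r\) about \(u\).
Each \(\lambda\in\{\lmax/2,\lmax/4,\ldots,\lmin\}\) has its own matrix \(P\), initially \(\lambda I\), which is kept from one run of the following routine to the next.

\medskip\noindent
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: Proximal step with a secant metric (input \(u,\lambda\)).}
\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
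\item Set \(x=u\), and let \(g\) be the computed gradient of \(h_\lambda\) at \(x\).
\item Let \(x^+\) minimize \(\beta g^Tz+\frac12\norm{z-x}_P^2\) over \(z\in\cB\), and put \(s=x^+-x\).
If \(\norm s\le s_0\), return \(x^+\).
\item Compute the gradient \(g^+\) at \(x^+\), and put \(y=g^+-g\).\\
If \(y^TP^{-1}y>7\omega s^Ty\), update \(P\leftarrow P+yy^T/(\omega s^Ty)\).\\
Otherwise, if \(s^TPs>7\omega s^Ty\), update \(P^{-1}\leftarrow P^{-1}+ss^T/(\omega s^Ty)\).
\item Reset \(P=\lambda I\) after every \(n_\lambda\) updates.
Set \((x,g)=(x^+,g^+)\) and go to step 2.
\end{enumerate}
\end{minipage}}
\medskip

Each update adds at most one vector to a spanning set for the range of \(P-\lambda I\).
Moreover \(x^+-u=(P+\mu I)^{-1}(P(x-u)-\beta g)\) for some \(\mu\ge0\).
So the routine conforms to Definition~\ref{def:method}, and all the metrics together occupy \(\sum_\lambda n_\lambda=O(k\log^2K)\) vectors.

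For a matrix \(X\), let \([X]\) be obtained by deleting the singular values that do not exceed \(\sqrt\lambda\).
Then
\begin{equation}
\norm{X-[X]}\le\sqrt\lambda,\qquad \rank[X]\le\norm X_F^2/\lambda.
\label{eq:trunc}
\end{equation}
Call \(\widehat Z\) a \emph{fit} for a run of Algorithm~1 if
\[
\rank\widehat Z\le2(q+2)\lmax/\lambda
\quad\text{and}\quad
\lVert\widehat Z-Z(x)\rVert\le(q+2)\sqrt\lambda\ \text{ for some }x\in\cB.
\]
Every run has the fit \([Z(u)]\).
Fits are used only in the analysis.

\begin{proposition}[Amortized cost]
\label{prop:inner}
Consider \(J\) consecutive runs of Algorithm~1 with the same \(\lambda\), starting from \(P=\lambda I\), each with \(x_\lambda\in\cB\).
Each run returns a point where \(\norm{\nabla h_\lambda}\le\zeta\).
For any fits \(\widehat Z_1,\ldots,\widehat Z_J\), the total number of oracle calls is
\[
\tO\Bigl(J+k+\sum_{i<J}\rank(\widehat Z_{i+1}-\widehat Z_i)\Bigr).
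\]
\end{proposition}

\begin{proof}
For a fit put \(U=\lambda I+\widehat Z^T\widehat Z\), so that \(\lambda I\preceq U\preceq\bar K\lambda I\).
By Lemma~\ref{lem:local}, each pair in step 3 has \(y=\bar As+e\), where \(\bar A\) and \(U\) agree within a factor \(C(q+3)^2\) and \(\norm e\le\lambda\norm s/2\).
Thus \(s^Ty\ge\frac12s^T\bar As>0\) and \(e^TU^{-1}e\le\frac14s^T\bar As\).
For large \(C_1\) it follows that
\begin{equation}
y^TU^{-1}y\le\omega s^Ty,\qquad s^TUs\le\omega s^Ty.
\label{eq:secant}
\end{equation}

\emph{Number of updates.}
Consider
\[
\cS(P,U)=2\log\det\tfrac12(P+U)-\log\det P-\log\det U\ge0.
\]
By the determinant lemma and \eqref{eq:secant}, an update of the first kind changes \(\cS\) by
\[
2\log\Bigl(1+\frac{y^T(P+U)^{-1}y}{\omega s^Ty}\Bigr)-\log\Bigl(1+\frac{y^TP^{-1}y}{\omega s^Ty}\Bigr)
\le2\log2-\log8=-\log2.
\]
The same holds for the second kind, since \(\cS(P,U)=\cS(P^{-1},U^{-1})\).

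Suppose that \(U,U'\) both lie between \(\lambda I\) and \(\bar K\lambda I\) and differ by rank \(\rho\).
Each of \(U^{-1}U'\) and \((P+U)^{-1}(P+U')\) has at most \(\rho\) eigenvalues different from one, all in \([\bar K^{-1},\bar K]\).
Hence \(|\cS(P,U)-\cS(P,U')|\le3\rho\log\bar K\).
In particular, \(\cS\le\frac12n_\lambda\log2\) at the start and after every reset.
The number \(\nu\) of updates made up to any moment therefore satisfies
\[
\nu\log2\le\tfrac12(n_\lambda+\nu)\log2+6\log\bar K\sum_{i<J}\rank(\widehat Z_{i+1}-\widehat Z_i).
\]

\emph{Iterations between updates.}
By \eqref{eq:secant}, the matrices added to \(P\) and \(P^{-1}\) are at most \(U\) and \(U^{-1}\), respectively.
So the spectrum of \(P\) stays in \([\lambda/(n_\lambda+1),(n_\lambda+1)\bar K\lambda]\).
Step 2 projects \(x-\beta P^{-1}g\) onto \(\cB\) in the \(P\)-norm.
If step 3 makes no update, the next displacement \(s^+\) thus obeys
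\[
\norm{s^+}_P^2\le\norm{s-\beta P^{-1}y}_P^2\le\norm s_P^2-\beta s^Ty\le(1-\beta^2)\norm s_P^2.
\]
As \(\norm s\le6r\), the run ends or updates \(P\) within \(O(\omega^2\log K)\) iterations.
This gives termination and the stated cost.

\emph{Accuracy.}
At termination \((g+\beta^{-1}Ps)^T(x^+-x_\lambda)\le0\), because \(x_\lambda\in\cB\).
Strong convexity gives
\[
\lambda\norm{x^+-x_\lambda}\le\norm{\nabla h_\lambda(x^+)-g-\beta^{-1}Ps}\le K^{C}Ls_0,
\]
with \(C\) independent of \(C_2\).
Since \(\nabla h_\lambda\) is \(2\lmax\)-Lipschitz, \(\norm{\nabla h_\lambda(x^+)}\le\zeta\) for large \(C_2\).
\end{proof}

\section{Algorithm and upper complexity bound}
\label{sec:alg}

The outer method must accelerate while limiting the change of curvature on every time scale.
It does so by averaging with one anchor per dyadic scale.
The \emph{best point} is the one with the least value of \(h\) among \(x_0\) and the points accepted so far.

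\medskip\noindent
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 2: One accelerated phase (input \(h,x_0,k\)).}

Set \(v=a_0=\cdots=a_q=x_0\) and reset all metrics.
Perform rounds \(i=1,\ldots,2^q\) as follows, and return the best point.
\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
\item Put \(u=W^{-1}\bigl(\theta v+\sum_{j=0}^q2^{-j}a_j\bigr)\), where \(W=\theta+\sum_{j=0}^q2^{-j}\in[1,3]\).
\item For \(\lambda=\lmax,\lmax/2,\ldots,\lmin\), compute \(x\) with \(\norm{\nabla h_\lambda(x)}\le\zeta\).
Use gradient descent from \(u\) with step \(1/(2\lmax)\) when \(\lambda=\lmax\), and Algorithm~1 otherwise.
Accept the first pair \((x,\lambda)\) with \(\norm{x-u}\ge r\) or \(\lambda=\lmin\).
\item Set \(v\leftarrow v+(x-u)/\theta\), and give this step the weight \(\gamma=\lmin/\lambda\).
\item If the weights of the current round sum to less than one, go to step 1.
Otherwise end the round, and move \(a_j\) to the best point for every \(j\) with \(2^j\mid i\).
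\end{enumerate}
\end{minipage}}
\medskip

The hypothesis of Proposition~\ref{prop:inner} always holds.
Indeed, monotonicity of \(\nabla h\) gives \((e-2e')^T(e-e')\le0\) for \(e=x_\lambda-u\) and \(e'=x_{2\lambda}-u\), so \(\norm e\le2\norm{e'}\).
If \(2\lambda\) was not accepted, then \(\norm{e'}\le r+\zeta/L\le3r/2\).

Index the steps by \(t\), and let \(a_{j,t}\) be the anchors used in step \(t\).
The anchor \(a_j\) is constant on consecutive groups of \(2^j\) rounds, which we call \(j\)-blocks.
The total weight of a complete \(j\)-block lies in \([2^j,2^{j+1}]\).
Let \(x^\star\) minimize \(h\), and put
\[
\delta=h(x_0)-h(x^\star),\qquad \cE=(2q+3)\delta+\tau.
\]

\begin{lemma}[Multiscale energy estimate]
\label{lem:energy}
At any moment of the phase, with sums over the steps already made,
\[
\frac L2\norm{v-x^\star}^2+\frac{\lmin}2\sum_t\norm{x_t-u_t}^2
+\theta\sum_t\gamma_t\bigl(h(x_t)-h(x^\star)\bigr)
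+\frac12\sum_{j=0}^q2^{-j}\sum_t\gamma_tD(a_{j,t},x_t)\le\cE.
\]
\end{lemma}

\begin{proof}
In one step let \(g=\lambda(u-x)\), so that \(\norm{g-\nabla h(x)}\le\zeta\).
Since \(D(a,x)\ge\frac L2\norm{a-x}^2\), every \(a\) satisfies
\begin{equation}
g^T(x-a)\ge h(x)-h(a)+\tfrac12D(a,x)-\zeta^2/L.
\label{eq:inexact}
\end{equation}
Take the inner product of \(\gamma g=\lmin(u-x)\) with the identity
\(W(x-u)=\theta(x-x^\star)+\theta(x^\star-v)+\sum_j2^{-j}(x-a_j)\).
Using \(\theta^2\lmin=L\) and \(v^+=v+(x-u)/\theta\), we get
\[
\frac L2\bigl(\norm{v^+-x^\star}^2-\norm{v-x^\star}^2\bigr)
+\bigl(W-\tfrac12\bigr)\lmin\norm{x-u}^2
+\gamma\theta g^T(x-x^\star)+\gamma\sum_j2^{-j}g^T(x-a_j)=0.
\]
Insert \eqref{eq:inexact} and sum over the steps.
The initial term \(\frac L2\norm{x_0-x^\star}^2\) is at most \(\delta\).
The error terms total at most \(3\cdot2^{q+1}\zeta^2/L\le\tau\).
Finally, \(h(a_{j,t})-h(x_t)\) is at most the decrease of the best value during the \(j\)-block containing \(t\).
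These decreases add up to at most \(\delta\), so \(2^{-j}\sum_t\gamma_t(h(a_{j,t})-h(x_t))\le2\delta\) for each \(j\).
\end{proof}

\begin{proposition}[Cost of a phase]
\label{prop:phase}
Algorithm~2 returns \(x\) with \(h(x)-h(x^\star)\le(\delta+\tau)/4\).
It stores \(O(k\log^2K)\) vectors, and its number of oracle calls is
\[
\tO\Bigl(\sqrt{K/k}+(k-1)(1+\delta/\tau)\Bigr),
\]
where the hidden factor is a power of \(\log(K+\delta/\tau)\).
For \(k=1\) the same conclusions hold with \(O(1)\) vectors if \(a_1,\ldots,a_q\) are omitted.
\end{proposition}

\begin{proof}
A step that does not end its round has \(\gamma_t<1\), hence \(\norm{x_t-u_t}\ge r\).
By Lemma~\ref{lem:energy} there are at most \(2\cE/(\lmin r^2)=2k\cE/\tau\) such steps, and there are none if \(k=1\).
At the end \(\theta\sum_t\gamma_t\ge8(q+2)\), which gives the accuracy.
The same lemma yields \(\norm{u_t-x^\star}^2\le2\cE/L\).
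Each gradient descent in step 2 has condition number at most two, and so costs \(O(\log(K+\delta/\tau))\) calls.
These arguments also apply with the single anchor \(a_0\), which settles the case \(k=1\).

Now fix \(\lambda<\lmax\) and a step \(t\) that runs Algorithm~1 with this \(\lambda\).
Then \(x_t\in\cB\) and \(\gamma_t\ge\lmin/\lambda\).
By \eqref{eq:trunc},
\[
\widehat Z_t=[Z(x_t)-Z(a_{0,t})]+\sum_{j=0}^{q-1}[Z(a_{j,t})-Z(a_{j+1,t})]+[Z(a_{q,t})]
\]
is a fit.
Its last term never changes.
By Lemma~\ref{lem:var}, its first term has rank at most \((2k/\tau)\gamma_tD(a_{0,t},x_t)\).
The \(j\)th term of the sum is constant on each \(j\)-block \(I\).
For every \(t'\in I\), its rank is at most \((4k/\tau)(D(a_{j,t'},x_{t'})+D(a_{j+1,t'},x_{t'}))\).
Averaging with the weights \(\gamma_{t'}\) bounds this rank by
\[
\frac{4k}\tau\,2^{-j}\sum_{t'\in I}\gamma_{t'}\bigl(D(a_{j,t'},x_{t'})+D(a_{j+1,t'},x_{t'})\bigr).
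\]
Each term enters and leaves the sequence of fits at most once.
By Lemma~\ref{lem:energy}, the ranks of the differences of consecutive fits therefore total \(O(k\cE/\tau)\).
Apply Proposition~\ref{prop:inner} to each of the \(\log_2k\) values of \(\lambda\).
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
There are absolute constants \(M_0,C\) with the following property.
Let Assumption~\ref{ass:main} hold, and let \(M\ge M_0\), \(\tau=\eps^2/(32L\log m)\) and \(\eta\le(\kappa\log(2m))^{-C}\).
Then a deterministic \(M\)-vector method finds an \(\eps\)-stationary point with
\[
\boxed{\ \tO\Bigl(\cN\bigl(\kappa/\sqrt M+\kappa^{2/3}\bigr)\Bigr)\ }
\]
calls to the exponential oracle.
\end{theorem}

\begin{proof}
Here \(K=4+32\kappa^2\log m\).
Let \(k\) be the largest power of two not exceeding \(\min\{K^{1/3},cM/\log^2K\}\).
If there is none, use \(k=1\) with a single anchor.

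Start with \(x_c=0\).
Run Algorithm~2 from \(x_0=x_c\), and let \(d=h(x_c)-h(x)\ge0\) be the decrease that it achieves.
If \(d<\eps^2/(32L)\), output \(x_c\).
Otherwise set \(x_c=x\), which lowers \(\Phi_\tau\) by at least \(d\), and repeat.

Proposition~\ref{prop:phase} gives \(\delta\le(4d+\tau)/3\) in every phase.
The total decrease of \(\Phi_\tau\) is at most \(\Delta+\tau\log m\).
So there are \(O(\cN)\) phases, and their values of \(\delta/\tau\) total \(O(\cN\log m)\).
The cost is \(\tO(\cN(\sqrt{K/k}+k))\), as required.

In the last phase \(\delta\le\eps^2/(16L)\).
Strong convexity of \(f+L\norm{\cdot-x_c}^2\) then gives
\(\frac L2\norm{x_c-\hat x_c}^2\le\delta+\tau\log m\le\eps^2/(8L)\), so \(x_c\) is \(\eps\)-stationary.
\end{proof}

\section{Short recurrences on a clustered spectrum}
\label{sec:cluster}

The auxiliary symbols of Sections~\ref{sec:curv}--\ref{sec:alg} are not needed here or in Section~\ref{sec:lower}, and some are reused.
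Let \(\Lambda\) exceed a large absolute constant, let \(\ell\ge1\) be an integer, and suppose that
\begin{equation}
\eta_0:=e^{-\Lambda}\le\sigma^2,\qquad\text{where }\ \sigma:=\frac1{4\ell\Lambda^2}.
\label{eq:sigma}
\end{equation}
A few very short intervals constrain a polynomial almost as strongly as a full interval does.
A geometric arrangement of such intervals was used in \cite{MMS}.
We need the nearly sharp dependence on \(\ell\) given next.

\begin{lemma}[Polynomials on few short intervals]
\label{lem:cage}
There is a union \(\cC\subset[\sigma^2,2]\) of \(O(\Lambda^3)\) closed intervals, each of length at most \(\eta_0\), such that
\[
\boxed{\ |p(0)|\le2\max_{\cC}|p|\qquad\text{whenever }\deg p\le\ell.\ }
\]
\end{lemma}

\begin{proof}
Put \(\varrho=c/\Lambda^2\) and \(t_j=(1+\varrho)^{-j}\) for \(j\ge0\).
Define
\[
\cC_0=[0,\eta_0]\cup\bigcup_{t_j\ge\eta_0}[(1-\eta_0)t_j,t_j],\qquad \cC=\sigma^2+\cC_0.
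\]
It suffices to show that \(|p(-\sigma^2)|\le2\) for nonconstant \(p\) of degree at most \(\ell\) with \(|p|\le1\) on \(\cC_0\).

Let \(u=\log|p|\), \(a=\frac12-\frac1\Lambda\), and \(A=\sup_{t>0}u(t)/t^a\).
Then \(A>0\), and the supremum is attained at some \(t_*>\eta_0\).
The function
\[
\psi(\xi)=\operatorname{Re}\bigl((-\xi)^a\bigr)/\cos(\pi a)
\]
is continuous on \(\mathbb C\) and harmonic off \([0,\infty)\).
It is at least \(|\xi|^a\), with equality on \([0,\infty)\).
Since \(u\) is subharmonic and grows logarithmically, the maximum principle gives \(u\le A\psi\) on \(\mathbb C\).
Note also that \(\cos(\pi a)\ge2/\Lambda\).

For an interval \(I\), let \(\varsigma\) be the affine coordinate mapping \(I\) onto \([-1,1]\).
The Green function \(\cG_I=\log|\varsigma+\sqrt{\varsigma^2-1}|\ge0\) vanishes on \(I\), is harmonic elsewhere, and satisfies
\(\log|\varsigma|\le\cG_I\le\log(2|\varsigma|+1)\).

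Suppose that \(t_*\le1\).
Choose \(j\) with \(t_{j+1}<t_*\le t_j\), and put \(I=[(1-\eta_0)t_j,t_j]\) and \(R=2\varrho/\eta_0\ge2\).
Then \(|\varsigma(t_*)|\le R\).
The disc \(|\varsigma|\le10R\) has radius \(10\varrho t_j\), and \(\psi\) is \(C\Lambda t_*^{a-1}\)-Lipschitz on it.
Hence \(u\le\bar u:=At_*^a(1+C\varrho\Lambda)\) on this disc.
The maximum principle on the disc with \(I\) removed gives \(u\le\bar u\,\cG_I/\log(10R)\).
As \(\log(10R)\le\Lambda\), we find
\[
At_*^a=u(t_*)\le\bar u\,\frac{\log(3R)}{\log(10R)}\le At_*^a(1+C\varrho\Lambda)(1-1/\Lambda).
\]
This is impossible when \(c\) is small.

Thus \(t_*>1\).
The maximum principle applied to \(u-\ell\cG_I\) with \(I=[1-\eta_0,1]\) gives \(u(t_*)\le\ell\log(5t_*/\eta_0)\), so \(A\le2\ell\Lambda\).
By \eqref{eq:sigma}, \(\sigma^{2a}\le e\sigma\).
Consequently
\[
u(-\sigma^2)\le A\sigma^{2a}/\cos(\pi a)\le e\ell\Lambda^2\sigma=e/4<\log2.\qedhere
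\]
\end{proof}

Given a \(d\times d\) matrix \(H\) and a vector \(b\), consider the following game in \(\R\times\R^d\).
It starts with \(W_0=\{0\}\).
In move \(i=0,\ldots,\ell-1\), a player picks \((z,y)\in W_i\), and an adversary answers with \(\hat y\) such that
\(\norm{\hat y-Hy}\le\eta_0\norm y\).
The player then selects a subspace
\[
W_{i+1}\subseteq W_i+\operatorname{span}\{(1,b),(0,\hat y)\},\qquad \dim W_{i+1}\le M.
\]

\begin{theorem}[Simulation of a long Krylov sequence]
\label{thm:sim}
There are a dimension \(d\) with \(3\le d\le C\Lambda^3\min\{M,\ell\}\), a diagonal matrix \(H\) with \(\sigma^2I\preceq H\preceq2I\), a unit vector \(b\), and a strategy for the adversary such that
\[
\boxed{\ |z|\le2\norm y\qquad\text{for all }(z,y)\in W_0\cup\cdots\cup W_\ell.\ }
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cage} and the Hahn--Banach and Riesz theorems, there is a signed measure on \(\cC\), of total variation at most two, that represents \(p\mapsto p(0)\) in degree at most \(\ell\).
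Its normalized absolute value is a probability measure \(\nu\) with
\begin{equation}
|p(0)|\le2\norm p_{L^2(\nu)}\qquad(\deg p\le\ell).
\label{eq:L2}
\end{equation}
Partition \(\cC\) into \(O(\Lambda^3)\) Borel sets \(\cC_j\) of diameter at most \(\eta_0\).
Pick \(h_j\in\cC_j\), and put \(|p|_j^2=\int_{\cC_j}p^2\,d\nu\).
With \(d_0=\min\{M,\ell\}+2\), define
\[
\R^d=\bigoplus_j\R^{d_0},\qquad H=\bigoplus_jh_jI_{d_0},\qquad b=\bigl(\sqrt{\nu(\cC_j)}\,e_1\bigr)_j.
\]

Before move \(i\), the adversary holds a space \(\cP\ni1\) of polynomials of degree at most \(i\), with \(\dim\cP\le M+1\).
It also holds linear maps \(\iota_j:\cP\to\R^{d_0}\) such that, with \(\iota=(\iota_j)_j\),
\begin{equation}
\norm{\iota_jp}=|p|_j\quad(p\in\cP),\qquad \iota1=b,\qquad W_i\subseteq\{(p(0),\iota p):p\in\cP\}.
\label{eq:invariant}
\end{equation}
Initially \(\cP\) consists of the constants.

Suppose the player picks \((z,y)=(p(0),\iota p)\), and let \(p^+(t)=tp(t)\).
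If \(p^+\notin\cP\), extend each \(\iota_j\) to \(\cP+\R p^+\) as follows.
Write \(p^+=p'+p''\), where \(p'\in\cP\) and \(p''\) is orthogonal to \(\cP\) for \(|\cdot|_j\).
Send \(p''\) to a vector of length \(|p''|_j\) orthogonal to \(\iota_j\cP\).
Such a vector exists because \(\dim\cP<d_0\), and the extension is again isometric.
The adversary answers \(\hat y=\iota p^+\).
This is admissible, since
\[
\norm{\hat y-Hy}^2=\sum_j|(t-h_j)p|_j^2\le\eta_0^2\sum_j|p|_j^2=\eta_0^2\norm y^2.
\]

The vectors \((1,b)\) and \((0,\hat y)\) are represented by \(1\) and \(p^+\).
Once \(W_{i+1}\) is chosen, let the new \(\cP\) be spanned by \(1\) and by polynomials representing a basis of \(W_{i+1}\).
This restores \eqref{eq:invariant}.
The conclusion follows from \eqref{eq:L2} and \eqref{eq:invariant}.
\end{proof}

\begin{remark}
With exact products, CG would reach the vector \((1,0)\) in \(O(\Lambda^3)\) moves.
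The adversary prevents this by reusing directions that the player has discarded.
The condition number of \(H\) is at most \(32\ell^2\Lambda^4\), so the delay is its square root up to a factor \(O(\Lambda^2)\).
\end{remark}

\section{Hard finite minimax problems and lower complexity bounds}
\label{sec:lower}

Let \(x\) consist of blocks \(x_t=(z_t,y_t)\in\R\times\R^d\), \(1\le t\le N\), and let \(b\in\R^d\) be a unit vector.
Put
\[
\alpha_t=z_t+b^Ty_t,\qquad \beta_t=z_t-2\sqrt{1+\norm{y_t}^2},\qquad \beta_0=2,\qquad \beta_{N+1}=0.
\]
Fix a smooth nondecreasing \(\chi\) that equals \(0\) on \((-\infty,0]\) and \(1\) on \([1,\infty)\).
For \(a\in\{8,30\}\), fix a smooth \(\rho_a\) that vanishes on \((-\infty,-3]\), is constant on \([a+1,\infty)\), and has \(0\le\rho_a'\le a+2\), with \(\rho_a'=a+2\) on \([-2,a]\).
Define
\begin{equation}
Q(x)=\sum_{t=1}^N\bigl[\chi(\beta_{t-1}-1)\rho_8(\alpha_t)+\chi(\beta_{t+1})\rho_{30}(z_t)\bigr],
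\qquad f_0(x)=\tfrac12\norm x^2-Q(x).
\label{eq:f0}
\end{equation}
The Hessian of \(f_0\) is block tridiagonal with bounded blocks.
So \(\nabla f_0\) is \(L_0\)-Lipschitz for an absolute constant \(L_0\ge2\).
Also \(0\le Q\le CN\).
The hard problems have the form
\begin{equation}
f(x)=f_0(x)+\max_{1\le t\le N}\pi(y_t),
\label{eq:hard}
\end{equation}
where \(\pi\) is an even convex function with
\begin{equation}
\pi(y)\ge\pi(0)+25\norm y-1.
\label{eq:pi}
\end{equation}
Since \(\pi\ge\pi(0)\), we have \(f(0)-\inf f\le CN\).

\begin{lemma}[Stationarity requires the last block]
\label{lem:nonstat}
If \(\partial_Cf(x)\) contains a vector of norm at most one, then \(z_N>7\).
\end{lemma}

\begin{proof}
Write that vector as \(g=\nabla f_0(x)+(0,w_t)_t\), where \(w\) is a subgradient of \(\max_t\pi(y_t)\).
Let \(Y=\max_t\norm{y_t}\).
Each \(w_t\) is a nonnegative multiple of a subgradient of \(\pi\) at \(y_t\), so \(w_t^Ty_t\ge0\).
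Convexity and \eqref{eq:pi} give \(\sum_tw_t^Ty_t\ge25Y-1\).

Put \(A_t=\chi(\beta_{t-1}-1)\rho_8'(\alpha_t)\in[0,10]\).
The expression for \(Q\) is nondecreasing in each \(\beta_t\).
The \(z_t\)-component of \(g\) and its \(y_t\)-component \(g_t^y\) therefore yield
\begin{align}
z_t&\ge A_t+\chi(\beta_{t+1})\rho_{30}'(z_t)-1,\label{eq:z}\\
\norm{y_t}^2+w_t^Ty_t&\le(g_t^y)^Ty_t+A_t\norm{y_t}.\label{eq:y}
\end{align}
In particular \(z_t\ge-1\) and \(\norm{y_t}\le11\).

If \(\beta_{t+1}\ge1\), then \eqref{eq:z} forces \(z_t>30\).
This gives \(\alpha_t>19\), \(A_t=0\) and \(\beta_t\ge1\).
Let \(s\) be the largest index in \(\{0,\ldots,N\}\) with \(\beta_s\ge1\).
Downward induction shows that \(A_t=0\) for \(t<s\), and the choice of \(s\) shows that \(A_t=0\) for \(t>s+1\).
Summing \eqref{eq:y}, with \(y=(y_t)_t\), we obtain
\[
25Y-1\le\norm y-\norm y^2+20Y\le\tfrac14+20Y.
\]
Hence \(Y\le1/4\), and \(\alpha_t\ge-2\) for every \(t\).

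Now suppose that \(\beta_{t-1}\ge2\).
If \(\alpha_t\le8\), then \(A_t=10\) and \(z_t\ge9\).
Otherwise \(z_t>7\).
In both cases \(z_t>7\) and \(\beta_t\ge2\).
Induction from \(\beta_0=2\) completes the proof.
\end{proof}

To treat all smoothings at once we need a finite set that imitates the sphere.

\begin{lemma}[Balanced caps]
\label{lem:caps}
There is a finite multiset \(\Theta=-\Theta\) of unit vectors in \(\R^d\), with \(\log|\Theta|=O(d\Lambda)\), such that the following holds for every unit \(u\).
We have \(\max_{w\in\Theta}w^Tu\ge\frac12\), and the mean of every nonempty cap \(\{w\in\Theta:w^Tu\ge t\}\) lies within \(\eta_0\) of the line \(\R u\).
\end{lemma}

\begin{proof}
The sphere has an \(\eta_0\)-net of size at most \((3/\eta_0)^d\).
So a cap of Euclidean radius \(\eta_0\) has uniform measure at least \(a=(\eta_0/3)^d\).
Put \(\delta=a\eta_0/4\).
Intersections of two closed halfspaces form a class of VC dimension \(O(d)\).
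By the uniform convergence theorem of \cite{VC}, some multiset of size \((d/\delta)^{O(1)}\) has empirical measure within \(\delta\) of the uniform measure on every set of this class.
Adding the negatives of its points preserves that property.

A cap of radius at most \(\eta_0\) satisfies the assertion on means trivially.
A cap \(S\) of radius at least \(\eta_0\) has empirical measure at least \(a/2\), which also proves the assertion on the maximum.
For a unit \(v\perp u\) and any probability measure \(\mu\) on the sphere,
\[
\int_Sv^Tw\,d\mu=\int_0^1\bigl[\mu(S\cap\{v^Tw\ge s\})-\mu(S\cap\{-v^Tw\ge s\})\bigr]ds.
\]
This vanishes for the uniform measure, so it is at most \(2\delta\) for the empirical one.
The mean of the cap thus has \(v\)-component at most \(4\delta/a=\eta_0\).
\end{proof}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let \(M\ge1\), \(0<\eta\le1\) and \(\Lambda=\log(\kappa^2/\eta)\).
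There is an absolute constant \(c>0\) such that the following statements hold for problems satisfying Assumption~\ref{ass:main}.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item
There is a problem with \(\log m=O(M\Lambda^4+\log\cN)\) on which every \(M\)-vector method needs at least
\[
\boxed{\ \lfloor c\,\cN\rfloor\,\lfloor c\,\kappa/\Lambda^2\rfloor\ }
\]
calls to the monotone oracle to find an \(\eps\)-stationary point.
The method may be randomized and may know the problem.
\item
There are \(m,n\le(\kappa\cN)^{O(1)}\) such that, for every \(\tau\le\eps^2/(L\log m)\), every deterministic \(M\)-vector method needs at least
\[
\boxed{\ \lfloor c\,\cN\rfloor\,\bigl\lfloor c\,\Lambda^{-7/2}\max\{\kappa/\sqrt M,\ \kappa^{2/3}\}\bigr\rfloor\ }
\]
calls to the exponential oracle on some problem of that size.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Normalization.}
The rescaling \(f\mapsto(\eps^2L_0/L)f(L\,\cdot/(\eps L_0))\) reduces the proof to the case \(L=L_0\), \(\eps=1\), \(G=\kappa\).
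In (b) we then have \(\tau\log m\le\frac12\).
Let \(N-1\) and \(\ell\) be the two integer factors of the asserted bound, and put \(T=(N-1)\ell\).
We may assume that both factors are positive.
For small \(c\), this makes \(\kappa\) and \(\Lambda\) large, and it makes the initial gap of \eqref{eq:hard} at most \(\Delta\).

With \(\sigma\) as in \eqref{eq:sigma}, we have \(\kappa\sigma\ge150\) in both cases.
Hence \(\eta_0=\eta/\kappa^2\le\sigma^2\).
Take \(d,H,b\) from Theorem~\ref{thm:sim}, and put \(B=\frac\kappa3H^{1/2}\).
Then
\[
\norm B\le\tfrac{\sqrt2}3\kappa<\tfrac12\kappa,\qquad \norm{By}\ge\tfrac13\kappa\sigma\norm y.
\]
The components will be \(f_0(x)+w^TBy_t\) plus constants, with \(\norm w=1\).
Their gradients differ by at most \(\kappa\).
By Lemma~\ref{lem:nonstat}, a point with \(x_N=0\) is not \(1\)-stationary.
It therefore suffices to keep the last block of all stored vectors zero for \(T\) calls.

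\emph{The adversary.}
Suppose that the exact answer at \(x\) is \(\nabla f_0(x)+(0,\xi_t)_t\), where \(\xi_t=0\) if \(y_t=0\), and otherwise
\begin{equation}
\xi_t=B\Bigl(c_t\frac{By_t}{\norm{By_t}}+e_t\Bigr),\qquad |c_t|\le1,\quad \norm{e_t}\le\eta_0.
\label{eq:form}
\end{equation}
We verify this form below.
Divide the calls into stages \(s=1,\ldots,N-1\) of length \(\ell\).
Assume inductively that, at the start of stage \(s\), all stored vectors vanish in the blocks \(t\ge s\).
During the stage we keep the blocks \(t>s\) zero, and let the projection of the stored subspace onto block \(s\) play the game of Theorem~\ref{thm:sim}.

That theorem gives \(\beta_s<0\) at each query, while \(\beta_t=-2\) for \(s<t\le N\).
By \eqref{eq:f0}, \(\nabla f_0\) vanishes in the blocks \(t>s\), and its block \(s\) lies in \(\operatorname{span}\{x_s,(1,b)\}\).
If \(y_s\ne0\), replace \(\xi_s\) by
\[
\frac{c_s\kappa^2}{9\norm{By_s}}\,\hat y,
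\]
where \(\hat y\) is the adversary's answer to \(x_s\).
Leave everything else exact.
Since \(B^2=\kappa^2H/9\), the error is at most
\[
\frac{\kappa\eta_0}{3\sigma}+\frac{\kappa\eta_0}2\le\eta\kappa.
\]
Block \(s\) of the answer lies in \(\operatorname{span}\{x_s,(1,b),(0,\hat y)\}\), and the later blocks are zero.
So each call is a legal move of the game, and the induction continues.
After \(T\) calls the last block is still zero.

\emph{Proof of (a).}
Take the components \(f_0(x)+w^TBy_t\) for \(w\in\Theta\) and \(1\le t\le N\).
Then \(\pi(y)=\max_{w\in\Theta}w^TBy\ge\frac12\norm{By}\ge25\norm y\), so \eqref{eq:pi} holds.
Also \(\log m=O(d\Lambda+\log N)\), as asserted.

Within block \(t\), the weights chosen by the method are a nondecreasing function of \(w^TBy_t\).
If \(y_t=0\), they are equal, and \(\xi_t=0\) by symmetry.
Otherwise they are a nonnegative combination, of total mass at most one, of uniform distributions on caps about \(By_t/\norm{By_t}\).
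Lemma~\ref{lem:caps} gives \eqref{eq:form}.
The problem is fixed in advance and the adversary responds to arbitrary choices, so neither randomization nor knowledge of the problem helps.

\emph{Proof of (b).}
Let \(M'=\min\{M,\kappa^{2/3}\}\).
Then \(\ell\le c\Lambda^{-7/2}\kappa/\sqrt{M'}\) and \(\min\{M,\ell\}\le M'\).
So \(d\le C\Lambda^3M'\), and for small \(c\),
\begin{equation}
\kappa\sigma\ge75\sqrt{2d}.
\label{eq:margin}
\end{equation}
Fix \(m_1=2(TN(d+1)+d^2+1)\), \(m=Nm_1\) and \(n=N(d+1)\).
These numbers are polynomial in \(\kappa\cN\), because \(d\le\kappa^2\).
They depend on neither \(\tau\) nor the method.

Let \(\mu\) be the uniform probability measure on the unit sphere, and set
\[
\Phi^\circ(x)=f_0(x)+\tau\log\sum_{t=1}^N\int e^{w^TBy_t/\tau}\,d\mu(w).
\]
By rotational symmetry, \(\nabla\Phi^\circ\) has the form \eqref{eq:form} with \(e_t=0\).
Run the method for up to \(T\) calls on \(\Phi^\circ\), against the adversary above.
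The queries contain at most \(TN\) blocks \(y\).
Consider the following continuous even functions of \(w\): the entries of \(ww^T\) and, for each such \(y\),
\[
\cosh(w^TBy/\tau),\qquad w\sinh(w^TBy/\tau).
\]
By Carath\'eodory's theorem, some probability measure with at most \(m_1/2\) atoms on the sphere gives all of them the same integrals as \(\mu\).
After splitting atoms and symmetrizing, it has exactly \(m_1\) atoms \(w_i\), with weights \(\nu_i>0\).
Take the components
\[
f_{t,i}(x)=f_0(x)+w_i^TBy_t+\tau\log\nu_i.
\]
Their exponential smoothing has the same value and gradient as \(\Phi^\circ\) at every query.
The recorded answers are thus admissible for this finite problem, and the deterministic method repeats its run.

It remains to check \eqref{eq:pi} for \(\pi(y)=\max_i(w_i^TBy+\tau\log\nu_i)\), which is even and has \(\pi(0)\le0\).
For a unit \(u\) we have \(\sum_i\nu_i(w_i^Tu)^2=1/d\) and \((w_i^Tu)^2\le1\).
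So, by symmetry, the atoms with \(w_i^Tu\ge(2d)^{-1/2}\) carry mass at least \(1/(4d)\).
One of them has \(\nu_i\ge1/(4dm_1)\ge m^{-2}\).
Taking \(u=By/\norm{By}\) and using \eqref{eq:margin}, we get
\[
\pi(y)\ge\frac{\norm{By}}{\sqrt{2d}}-2\tau\log m\ge25\norm y-1.\qedhere
\]
\end{proof}

For \(\eta=(\kappa\cN)^{-A}\), with any sufficiently large constant \(A\), we have \(\Lambda=O(\log(\kappa\cN))\).
Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) then give \eqref{eq:main} as \(\eps\downarrow0\).

\section{Further remarks and the affine case}
\label{sec:further}

\begin{remark}[Scope of the lower bounds]
The oracle errors are chosen adaptively, and nothing is claimed for \(\eta=0\).
The exponents are unchanged for errors as small as \(\exp(-\kappa^{o(1)})\).
For polynomially large \(M\) and polynomial \(m\), the matching lower bound is proved only for deterministic methods with a fixed \(\tau\).
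Methods that use coordinate vectors or individual component gradients lie outside Definition~\ref{def:method}.
This includes the preconditioned method of \cite{Zhao}, whose Woodbury implementation stores all \(m\) component gradients.
\end{remark}

\begin{remark}[Lipschitz components]
In \eqref{eq:f0} one may replace each \(\frac12\norm{x_t}^2\) by its Huber truncation at a constant radius \(R_0>1+\sup\norm{\nabla_{x_t}Q}\).
Its gradient is still a multiple of \(x_t\).
Pairing a subgradient of norm at most one with \(x_t\) gives \(\norm{x_t}<R_0\), so Lemma~\ref{lem:nonstat} is unaffected.
The hard problems then also satisfy \(\norm{\nabla f_i}\le G+C\sqrt{L\Delta}\) everywhere.
\end{remark}

\begin{theorem}[Affine components]
\label{thm:affine}
Let the \(f_i\) be affine with \(\norm{\nabla f_i-\nabla f_j}\le G\), and let \(f\) have a minimizer of norm at most \(R\).
Put \(\kappa=GR/\eps\ge4\), and consider the goal \(f(x)-\min f\le\eps\).
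Then Theorem~\ref{thm:upper} holds with \(\tau=c\eps/\log m\) and without the factor \(\cN\).
Theorem~\ref{thm:lower} holds with \(\tau\le\eps/\log m\), with \(\cN=1\) in the size bounds, and without the factor \(\lfloor c\,\cN\rfloor\).
In the setting of \eqref{eq:main}, the optimal complexity is therefore
\[
\boxed{\ \widetilde\Theta\bigl(\kappa/\sqrt M+\kappa^{2/3}\bigr).\ }
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Affine functions are \(L\)-smooth for every \(L>0\).
Put \(L_j=2^{-j}G/R\), and let \(J\) be the first index with \(L_JR^2\le c\eps\).
Then \(\tau\log m\le2L_jR^2\) for \(j\le J\).
Let \(k\) be the largest power of two not exceeding \(\kappa^{2/3}\) that the storage permits, or use \(k=1\) with a single anchor.
For \(j=0,\ldots,J\), run one phase on \(h_j=\Phi_\tau+L_j\norm\cdot^2\) with \(k_j=\max\{1,2^{j-J}k\}\).
Start the first phase at \(0\) and each later one at the previous output.

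The convex hull of the gradients contains zero, so \(f\) is \(G\)-Lipschitz and \(\delta_0=O(L_0R^2)\).
We have \(f\le h_{j+1}\le h_j\) and \(\min h_j\le\min f+3L_jR^2\).
By Proposition~\ref{prop:phase}, the initial gaps thus satisfy \(\delta_{j+1}\le(\delta_j+\tau)/4+3L_jR^2\).
Hence \(\delta_j=O(L_jR^2)\), with a constant independent of \(c\).
The final error in \(f\) is \(O(c\eps)\), which is at most \(\eps\) for small \(c\).
In phase \(j\) we have \(K=\tO(1+2^{j-J}\kappa^2)\) and \(\delta_j/\tau=\tO(2^{J-j})\).
So each phase costs \(\tO(\kappa/\sqrt k+k)\) calls.

\emph{Lower bounds.}
Normalize to \(R=1\) and \(\eps=\frac12\).
Repeat the proof of Theorem~\ref{thm:lower} for one stage of \(\ell\) calls, with \(\kappa/2\) in place of \(\kappa\), on
\[
f(z,y)=|z+b^Ty-1|+\pi(y).
\]
This is a maximum of affine functions, minimized at \((1,0)\).
For large \(\kappa\) their gradients differ by at most \(G=\kappa/2\).
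The first term contributes only multiples of \((1,b)\) to the answers.
The form \eqref{eq:form} is obtained as before, treating the two signs separately.
So all stored vectors satisfy \(|z|\le2\norm y\), and at such points
\[
f(z,y)-\min f\ge(1-3\norm y)_++(25\norm y-1)_+\ge\tfrac{22}{25}>\eps.\qedhere
\]
\end{proof}

\section{Conclusion}

At inverse-polynomial precision, the benefit that a gradient-based method can draw from the curvature of exponential smoothing is determined by its storage.
With \(M\) vectors the gain over accelerated smoothing is \(\sqrt M\), up to logarithms, and it saturates at \(M\approx(G/\eps)^{2/3}\).
With a bounded number of vectors, no conjugacy rule, line search, monotone smoothing or continuation schedule improves the exponent three.
The tradeoff for exact gradients, and its extension to randomized methods with large \(M\), are not settled here.

\end{document}
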